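# Optimal MIR Exploration with Noisy Rewards and No-Overtaking Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system is *mechanism-informed individually rational* (MIR) if every lottery it offers is at least as good in expectation as the agent's default arm, given everything the system has observed. The known optimal MIR algorithms require static rewards, where one pull reveals an arm. We solve the long-run problem for a class of noisy bandits with independent arms. In this class, a belief cannot jump over another on its way toward the default, unrevealed means are bounded away from the default, and exact revelations satisfy a monotonicity condition. The class includes good-or-bad arms with symmetric Bernoulli rewards and priors on a common lattice, as well as the stochastically ordered static instances of Bahar et al. The optimal rule mixes the *worst* arm above the default with the *best* arm below it, and takes $O(\log K)$ time per round for $K$ arms. For good-or-bad arms with any fixed priors whose means differ from the default, the loss of the same rule vanishes as the signals become weak, for instance under Gaussian noise of growing variance. Without structure, we show that the optimal welfare is NP-hard to approximate within a factor exponential in $K$.

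## 1 Introduction

A recommender system learns by sending some of its users to options that it believes to be inferior. Work on incentivized exploration [14,17] shows how to make such recommendations acceptable to users who know less than the system. Bahar et al. [1] asked for a guarantee that does not depend on the users' ignorance. Under MIR, the system offers each agent a lottery that she would accept in place of her default arm even after seeing all of the system's data.

This constraint makes exploration self-financing. An arm that looks worse than the default can be tried only in a lottery with an arm that looks better. If no arm looks better, learning stops forever. Bahar et al. computed an optimal plan in exponential time [1], and later found a near-linear algorithm for stochastically ordered priors [2]. Both results assume that a single pull reveals an arm, and [2] lists stochastic rewards as a direction for future work.

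Noise removes the structure on which these results rest. With static rewards, each arm is explored once, one good observation finances all further exploration, and the order in which the promising arms are used is irrelevant. With noise, an arm may cross the default many times, and a good record may be overturned. An arm that finances exploration today may need to be financed tomorrow.

### 1.1 Our Contribution

We study the rule that mixes the worst arm above the default with the best arm below it, in the proportions that make the lottery exactly as good as the default. We call it Straddle.

**Theorem 1 (Informal version of Theorem 3).** *If the arms are independent and their beliefs satisfy the no-overtaking assumption, then exploring with Straddle attains the optimal long-run welfare among all MIR mechanisms, in $O(\log K)$ time per round.*

To our knowledge, this is the first optimal MIR algorithm for noisy rewards. The assumption (Subsection 2.2) covers symmetric Bernoulli rewards and conclusive-news models with lattice priors. It also covers arbitrary common priors learned through noisy comparisons and occasional exact reports. The optimality theorem of [2] is its noiseless case, and receives a short new proof.

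Three further results describe the reach of the rule.

- **The choice of the arm above the default is essential.** In [2] this choice is free. With two Bernoulli arms, using the best such arm can lose an unbounded factor (Proposition 2).
- **Straddle is asymptotically optimal for weak signals.** For good-or-bad arms with fixed priors of nonzero mean and a common signal distribution, its loss tends to zero as the signals weaken. No symmetry or lattice is needed (Theorem 4).
- **Some structure is necessary.** For general independent arms with rewards in $\{-1,0,1\}$, it is NP-hard to distinguish optimal welfare at least $1/4$ from optimal welfare at most $2^{-K}$ (Theorem 5).

### 1.2 Related Work

The closest works are [1,2], from which we take the constraint, the objective, and the two-arm lotteries. Bayesian incentive compatibility has been studied with noisy rewards [17], and recently under weaker informational assumptions [6,18]. It conditions on the agent's information, whereas MIR conditions on the mechanism's. Conservative bandits [20] constrain cumulative reward and so allow surplus to be saved, which MIR does not.

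Good-or-bad arms are a standard model of experimentation [4,11]. Without constraints, myopic play is optimal for such arms under geometric discounting [3]. Straddle reverses the myopic order above the default.

The Equivalence Lemma of [2] coincides with the order invariance of the gladiator game of Kaminsky, Luks and Nelson [10,19], which is proved using exponential lifetimes. That representation suggested our time scale. On this scale the problem resembles a closed two-station queueing network [9]. The problem of steering one of several Markov chains to a target [7] is also related. Propagating inequalities through value iteration is a classical method [12]. Our contribution is the system of inequalities that MIR yields, and the proof that it is preserved.

Section 5 uses Krylov's method of perturbing and smoothing a value function [13], and a uniqueness argument for follow-the-leader time changes in the spirit of [16]. The reduction in Section 6 adapts an idea from preemptive job-shop scheduling [8].

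## 2 Problem Statement

There are $K$ arms and a default arm, numbered $0$, whose reward is $0$. The arms have independent hidden parameters. A pull gives the agent a reward and gives the mechanism a signal. In a standard bandit, the signal is the reward.

The *state* of an arm is the mechanism's posterior about it. A pull changes only the state of the pulled arm, according to a Markov kernel. We write $\mu(x)$ for the expected reward of an arm in state $x$. Along the successive pulls of arm $a$, this mean is a uniformly integrable martingale, and we denote its limit by $\theta_a$.

A state is *settled* if the arm's mean reward has been revealed. Settled states are absorbing. The other states are *open* and form a set $\Sigma$. An arm is *positive* or *negative* according to the sign of its current mean. A *configuration* $s=(s_1,\dots,s_K)$ lists the states of all arms, and $s^t$ is the configuration at the start of round $t$.

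**Mechanism-Informed Individual Rationality.** In each of $T$ rounds, the mechanism selects a *portfolio* $p^t$, which is a distribution over $\{0,\dots,K\}$. An arm is drawn from it and pulled. Agents follow the recommendation.

**Definition 1 ([1]).** A portfolio $p$ is MIR at $s$ if $\sum_{a=1}^Kp(a)\mu(s_a)\ge0$. A mechanism is MIR if it always selects MIR portfolios.

**Social Welfare.** The welfare of a mechanism is
$$SW_T=\frac1T\sum_{t=1}^T\mathbb E\Big[\sum_{a=1}^Kp^t(a)\mu(s^t_a)\Big].$$
Let $\mathrm{OPT}_T$ be its supremum over MIR mechanisms, and let $\mathrm{OPT}_\infty=\limsup_T\mathrm{OPT}_T$. Define
$$f(s)=\max\{0,\mu(s_1),\dots,\mu(s_K)\},\qquad V=\max\{0,\theta_1,\dots,\theta_K\},\qquad M(s)=\mathbb E[V\mid s].$$
Then $f\le M$. Under every mechanism, $f(s^t)$ is a submartingale and $M(s^t)$ is a martingale. The rule Greedy pulls a best positive arm, or the default if there is none, and earns $f(s)$.

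### 2.1 Example

**Example 1.** A good arm succeeds with probability $q\in(1/2,1)$, and a bad arm with probability $1-q$. The default succeeds with probability $\tau\in(1-q,q)$, and we subtract $\tau$ from all rewards. The arms share a prior but may have different past records. The state of an arm is then its *score*, the number of successes minus the number of failures. We assume that no score has mean exactly zero.

Take $q=2/3$, $\tau=0.52$, a uniform prior, and scores $3,1,-2$. The means are about $0.110$, $0.036$ and $-0.120$. It is tempting to finance the third arm with the first, which permits the largest exploration probability. Straddle uses the second. If that arm fails, its mean drops to $-0.02$, and the first arm can then finance another look at it cheaply. Had the first arm been used up earlier, the same failure could have ended exploration.

### 2.2 No Overtaking

Let $\Sigma^+$ and $\Sigma^-$ be the positive and negative open states. We call them the two *sides*.

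**Assumption 1 (No overtaking).** The set $\Sigma$ is countable and $\kappa:=\inf_{x\in\Sigma}|\mu(x)|>0$. Each side has a total order $\prec$ such that the following hold whenever $x\prec y$.

1. After one pull, an arm in state $y$ is either settled or in a state $y'\succeq x$ on the same side.
2. Suppose $x,y\in\Sigma^-$, and let $a,b$ be independent arms in states $x,y$. Let $E_a$ be the event that the next pull of $a$ settles it at a positive value, and define $E_b$ likewise. For every $c\ge0$,
$$\frac{\mathbb E[\max\{c,\theta_a,\theta_b\}\mathbf 1_{E_a}]}{|\mu(x)|}\ \ge\ \frac{\mathbb E[\max\{c,\theta_a,\theta_b\}\mathbf 1_{E_b}]}{|\mu(y)|}.$$

We read $x\prec y$ as "$x$ is nearer the default." The first condition allows arbitrary jumps away from the default. The second is vacuous if arms never settle.

**Proposition 1.** *Each family below satisfies Assumption 1, with states ordered by $|\mu|$, provided that no open state has mean zero.*

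1. *Symmetric signals. Each arm has value $\theta^+>0$ or $\theta^-<0$. Every signal changes the log-odds by $h$, $-h$ or $0$, with the same signal distributions for all arms. The prior log-odds lie in one coset of $h\mathbb Z$.*
2. *Conclusive news. Arms have these two values. One of the two types is revealed with probability $\rho\in(0,1)$ per pull, and there is no other signal. The prior log-odds lie in one coset of $\log(1-\rho)\mathbb Z$.*
3. *Noisy comparisons. Values have an arbitrary common integrable prior with mass on both signs. A pull reveals $\theta_a$ with probability $\rho>0$. Otherwise it reports whether $\theta_a>0$, correctly with probability $q\in(1/2,1)$. Arms may have different past reports.*
4. *Static rewards [2]. Every pull settles the arm, and the priors of the negative arms are ordered by first-order stochastic dominance. Here any order on $\Sigma^+$ works.*

*Proof.* In the first three families, the open states form a path on which $\mu$ is monotone with nonzero limits. A pull that does not settle the arm moves it by at most one step. In the fourth family, $\Sigma$ is finite and every pull settles. This gives $\kappa>0$ and the first condition.

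For the second condition, $|\mu(x)|\le|\mu(y)|$, so it suffices to compare numerators. In the first two families, they either vanish or equal $\rho\max\{c,\theta^+\}$ times the probability that the arm is good.

In the last two families, $\theta_a$ stochastically dominates $\theta_b$. Cancel the revelation probability and the contribution of the event that both values are positive. What remains is
$$\Pr(\theta_b\le0)\,\mathbb E\psi(\theta_a)\ge\Pr(\theta_a\le0)\,\mathbb E\psi(\theta_b),\qquad \psi(u)=\max\{c,u\}\mathbf 1_{u>0}.$$
This holds because $\psi$ is nonnegative and nondecreasing. ∎

## 3 An Optimal Exploration Policy

We call a configuration *won* if some arm is settled at a positive value, *lost* if no arm is positive, and *active* otherwise. Play may remain active forever. Assumption 1 is in force in Sections 3 and 4.

> **Policy 1: Straddle.** Input: an active configuration $s$.
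>
> 1. Let $i=i(s)$ be a positive arm whose state is first in $\prec$.
> 2. If there is no open negative arm, set $j(s)=0$ and select $i$.
> 3. Otherwise, let $j=j(s)$ be an open negative arm whose state is first in $\prec$, and select
> $$p(i)=\frac{|\mu(s_j)|}{\mu(s_i)+|\mu(s_j)|},\qquad p(j)=\frac{\mu(s_i)}{\mu(s_i)+|\mu(s_j)|}.$$

### 3.1 An Auxiliary Process

For a function $G$ on configurations, let $P_aG(s)$ be its expected value after a pull of $a$. Define
$$A_aG(s)=\frac{P_aG(s)-G(s)}{|\mu(s_a)|}$$
if $s_a$ is open. Set $A_aG(s)=0$ if $s_a$ is settled, and set $A_0=0$. Thus $A_aG$ is the change in $G$ per unit of surplus that arm $a$ supplies or consumes.

Each $A_a$ involves only the coordinate $s_a$, so **these operators commute**. All functions to which we apply them are bounded by a multiple of $M$, so the expectations are finite.

Let $W_0=M\cdot\mathbf 1\{\text{not lost}\}$ and $\alpha=\kappa/2$. Define
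$$W_{n+1}=W_n+\alpha H_n,\qquad H_n(s)=\begin{cases}A_{i(s)}W_n(s)+A_{j(s)}W_n(s)&\text{if $s$ is active,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
This is a uniformization [15]. Indeed, $W_{n+1}=QW_n$, where the Markov kernel $Q$ pulls each selected arm $a$ with probability $\alpha/|\mu(s_a)|$ and otherwise does nothing.

By induction, $W_n$ is symmetric in the arms, so tie-breaking is irrelevant. It equals $M$ on won configurations and $0$ on lost ones, and $f\le W_n\le M$. In particular $W_1\le W_0$, so the sequence decreases to a limit $W$.

### 3.2 Optimality of Straddle

The following lemma takes the place of the Equivalence Lemma of [2]. We regard arm $0$ as a dummy placed last on the negative side.

**Lemma 1 (Exchange Lemma).** *For every $n$, every configuration $s$, and all arms $a,b$ on the same side with $s_a\preceq s_b$, we have $A_aW_n(s)\ge A_bW_n(s)$.*

*Proof overview.* We apply $A_a-A_b$ to (1). A pull of the farther arm $b$ cannot change the policy's selection. A pull of $a$ can change it, but by induction only for the better. After commuting the operators, what remains is a nonnegative combination of the inequalities for $W_n$. The full proof is in Appendix A.

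**Theorem 2.** *Under Assumption 1, $f\le W\le M\cdot\mathbf 1\{\text{not lost}\}$, and every portfolio $p$ that is MIR at $s$ satisfies*
$$\sum_{a=1}^Kp(a)\big(P_aW(s)-W(s)\big)\le0.\tag{2}$$
*Equality holds for Straddle if $s$ is active, and for every MIR portfolio otherwise.*

*Proof.* The bounds pass to the limit. At won configurations and their successors, $W=M$, which gives equality. At lost configurations, an MIR portfolio can use only the default and arms settled at zero, so nothing changes.

Let $s$ be active. By dominated convergence, Lemma 1 holds for $W$, and (1) gives $A_iW(s)+A_jW(s)=0$. Put $\lambda=A_jW(s)$. Comparison with the dummy shows that $\lambda\ge0$.

By Lemma 1, $A_aW(s)\le-\lambda$ for positive arms and $A_aW(s)\le\lambda$ for open negative arms. Hence the left side of (2) is at most
$$-\lambda\sum_{a:\ s_a\text{ open}}p(a)\mu(s_a).$$
Settled arms have nonpositive means at $s$, so MIR makes this sum nonnegative. For Straddle, both inequalities are tight. ∎

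### 3.3 Noise and Non-triviality

For static rewards, every order on $\Sigma^+$ is allowed, which recovers the free choice of the positive arm in [2]. With noise this freedom disappears. Let $\mathrm{ALG}^{\mathrm{top}}$ be Algorithm 1 below, modified so that Policy 1 uses the positive arm with the *highest* mean.

**Proposition 2.** *There are constants $c,C>0$ with the following property. Consider Example 1 with $K=2$, $\tau=1/2$, $h=\log\frac q{1-q}\le1$, and both prior log-odds equal to $h/2$. Rescale rewards so that a good arm has mean $1$. Then*
$$\limsup_TSW_T(\mathrm{ALG}^{\mathrm{top}})\le Ch,\qquad \mathrm{OPT}_\infty\ge c\,h^{1-c}.$$

The proof is in Appendix B.

## 4 From the Policy to an Asymptotically Optimal Algorithm

Straddle spends its surplus on exploration, and it may never examine the best arm. We therefore follow it with two more phases.

> **Algorithm 1: Straddle, Explore, Greedy (SEG).** Let $n=\lfloor\sqrt T\rfloor$.
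>
> 1. For $n$ rounds, use Straddle at active configurations and Greedy elsewhere.
> 2. For $n$ rounds, pull a uniformly random non-default arm with probability $f(s)/(f(s)+\max_a|\mu(s_a)|)$, and otherwise use Greedy. If $f(s)=0$, use the default.
> 3. Use Greedy in all remaining rounds.

Each of these portfolios is MIR. If a state can be updated and compared in constant time, priority queues implement SEG in $O(\log K)$ time per round after $O(K\log K)$ preprocessing.

### 4.1 The Case of $T\to\infty$

**Theorem 3.** *Under Assumption 1, $\mathrm{OPT}_T\le W(s^1)$ for every $T$, and*
$$\lim_{T\to\infty}SW_T(\mathrm{SEG})=W(s^1)=\mathrm{OPT}_\infty.$$

*Proof.* Under any MIR mechanism, $W(s^t)$ is a supermartingale. The expected reward in round $t$ is therefore at most $\mathbb Ef(s^t)\le\mathbb EW(s^t)\le W(s^1)$.

For the lower bound, imagine running Phase 1 forever, and let $\mathcal A$ be the event that the configuration is never lost. By Theorem 2,
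$$W(s^1)=\mathbb EW(s^t)\le\mathbb E\big[V\mathbf 1\{s^t\text{ not lost}\}\big]\longrightarrow\mathbb E[V\mathbf 1_{\mathcal A}].$$

Draw each arm's sequence of states in advance. Almost surely, its means converge and so are bounded. On $\mathcal A$, either an arm settles at a positive value or play is always active. In the latter case, the weight of the positive arm is bounded away from zero. By the conditional Borel–Cantelli lemma, some arm $a$ is then pulled infinitely often while positive, so $\theta_a\ge\kappa$.

In both cases there is a finite round after which the entire remaining sequence of some arm has means bounded below by a positive number. Once $n$ exceeds that round, Phase 2 gives every arm a weight bounded below independently of $T$. The number of pulls of every arm therefore tends to infinity in probability. Consequently $\min_{2n<t\le T}f(s^t)\to V$ in probability on $\mathcal A$.

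All portfolios have nonnegative means, so Fatou's lemma gives $\liminf_TSW_T(\mathrm{SEG})\ge\mathbb E[V\mathbf 1_{\mathcal A}]$. ∎

### 4.2 Convergence Rate

**Proposition 3.** *In Example 1, follow Straddle until the configuration is lost or some arm is bad with posterior probability at most $1/T$. Then follow Greedy. The welfare is at least $\mathrm{OPT}_\infty-O(K\log T/T)$, with a constant depending only on $q,\tau,\kappa$.*

*Proof.* Let $\sigma$ be the number of Straddle rounds, ignoring the horizon, and let $s$ be the configuration after them. Each of these rounds pulls a positive arm with probability at least $\kappa/(1+\kappa)$.

There are $O(\log T)$ positive states below the stopping level. Given its type, an arm performs a biased walk that visits each state at most $1/(2q-1)$ times in expectation. Thus $\mathbb E\sigma=O(K\log T)$.

Optional stopping gives $\mathbb EW(s)=W(s^1)$, and the stopping rule gives $f(s)\ge W(s)-1/T$. Every later round earns at least $f(s)$ in conditional expectation. The welfare is therefore at least
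$$\mathbb E[(1-\sigma/T)f(s)]\ge W(s^1)-(1+\mathbb E\sigma)/T.\qquad∎$$

## 5 General Weak Signals

Gaussian noise and asymmetric Bernoulli rewards allow overtaking. We show that its effect vanishes when individual observations carry little information.

Let each arm have value $\theta^+>0$ or $\theta^-<0$. Given the type, signals are i.i.d. from one of two mutually absolutely continuous distributions, which are common to all arms. Let $\xi$ be the log-likelihood ratio of one signal, and let $v=\mathbb E_{\rm bad}\xi^2\in(0,\infty)$. The signals are *$\varepsilon$-weak* if $\mathbb E|\xi|^3\le\varepsilon v$ under both types.

For example, Gaussian rewards of variance $\sigma^2$ are $O(1/\sigma)$-weak as $\sigma\to\infty$. Bernoulli signals with parameters $r$ and $r+\Delta$ are $O(\Delta)$-weak for fixed $r\in(0,1)$.

In this section, Straddle orders each side by $|\mu|$ and treats a mean of zero as positive.

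**Theorem 4.** *Fix $K$, $\theta^+$, $\theta^-$, and prior probabilities in $(0,1)$ for which no arm has mean zero. For every $\delta>0$ there is an $\varepsilon>0$ such that, for all $\varepsilon$-weak signals,*
$$\liminf_{T\to\infty}SW_T(\mathrm{SEG})\ge\mathrm{OPT}_\infty-\delta.$$

*Proof overview.* We compare the instance with a symmetric lattice instance whose rewards are slightly higher. A smoothed version of the lattice function $W$ bounds every mechanism in the original instance. We then show that Straddle has the same diffusion limit in both instances. The full proof is in Appendix C.

## 6 Hardness without Structure

**Theorem 5.** *Consider independent arms with finitely supported rational priors and observed rewards in $\{-1,0,1\}$ that are i.i.d. given each arm's parameter. It is NP-hard to distinguish $\mathrm{OPT}_\infty\ge1/4$ from $\mathrm{OPT}_\infty\le2^{-K}$.*

*Proof overview.* A suitable prior makes an arm's mean follow any prescribed finite sequence, up to scaling, with high probability. Since surplus cannot be saved, the positive stretches of some arms must be aligned with the negative stretches of others. We arrange that a valuable arm can be reached with non-negligible probability only if the alignment solves 3-Partition. The full proof is in Appendix D.

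## 7 Conclusion and Discussion

Under no overtaking, optimal MIR exploration requires no planning. The mechanism randomizes between the two arms nearest the default and holds its stronger arms in reserve. The same rule is asymptotically optimal for good-or-bad arms with weak signals, while the unrestricted problem is inapproximable. We have assumed obedient agents throughout, and Theorem 4 gives no rate.

### 7.1 Open Problem: Beta and Gaussian Priors

With Beta or Gaussian priors, two arms can have equal means and different precisions. Our positive results do not cover this case, and our reduction uses other priors. Can the optimal MIR welfare for these families be approximated efficiently within a constant factor?

## Appendix A. Proof of Lemma 1

If $s_a=s_b$, symmetry gives equality. Assume $s_a\prec s_b$, where $b$ may be the dummy.

**Won and lost configurations.** At a won configuration, every $A_cW_n$ vanishes.

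At a lost configuration, $W_n(s)=0$, so $A_aW_n(s)\ge0$. This handles $b=0$. For $b\neq0$, the first condition of Assumption 1 shows that a pull of $b$ leaves the configuration lost unless $E_b$ occurs. Hence
$$A_bW_n(s)=\frac{\mathbb E[V\mathbf 1_{E_b}\mid s]}{|\mu(s_b)|}\le\frac{\mathbb E[V\mathbf 1_{E_a}\mid s]}{|\mu(s_a)|}\le A_aW_n(s).$$
The middle inequality is the second condition, applied after conditioning on the values of the other arms.

**Active configurations.** We use induction on $n$. For $n=0$, a pull of either $a$ or $b$ leaves some other arm positive, so both sides vanish.

Assume the lemma for $n$ at all configurations. Write $G=W_n$, $H=H_n$ and $D=(A_a-A_b)G$. The hypothesis has the following consequence. At any configuration $s'$ in which $u$ is open and positive, and $w$ is open and negative or is the dummy,
$$H(s')\ge A_uG(s')+A_wG(s').\tag{3}$$
If $s'$ is won, both sides are zero.

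Fix an active $s$. Let $c$ be the arm that Straddle selects on the side of $a$, and let $d$ be its selection on the other side, possibly the dummy. Neither equals $b$.

After a pull of $b$, either the configuration is won or $c$ and $d$ are still first on their sides. Thus $H=(A_c+A_d)G$ at $s$ and at all its $b$-successors. It follows that
$$A_bH(s)=A_b(A_c+A_d)G(s).\tag{4}$$
This is trivial if $b=0$.

*Case 1: $c\ne a$.* The function $H-(A_c+A_d)G$ vanishes at $s$. By (3), it is nonnegative at the $a$-successors of $s$. Hence $A_aH(s)\ge A_a(A_c+A_d)G(s)$. Subtracting (4) and commuting the operators gives
$$(A_a-A_b)W_{n+1}(s)\ge(I+\alpha A_c+\alpha A_d)D(s).$$

*Case 2: $c=a$.* The function $H-(A_b+A_d)G$ equals $D(s)$ at $s$. By (3), it is nonnegative at the $a$-successors of $s$. Hence
$$A_aH(s)\ge A_a(A_b+A_d)G(s)-\frac{D(s)}{|\mu(s_a)|}.$$
When we subtract (4), the terms $A_aA_bG$ and $A_bA_aG$ cancel. Therefore
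$$(A_a-A_b)W_{n+1}(s)\ge\Big(I-\frac{\alpha}{|\mu(s_a)|}I+\alpha A_d\Big)D(s).$$

Since $\alpha=\kappa/2$, the right side in each case is a nonnegative combination of values of $D$. These values are taken at configurations in which $a$ and $b$ retain their states, so they are nonnegative by the induction hypothesis. ∎

## Appendix B. Proof of Proposition 2

Index the states by $x\in\mathbb Z$, so that $\mu(x)=\tanh(h(x-\frac12)/2)$. Both arms start at $1$. Let $m(x)=\mu(x)-\mu(0)$ and $\Phi(x,y)=m(x)^+ +m(y)^+$.

Call a move from $0$ to $1$ a *revival*. Since $m$ is a martingale, $\Phi$ minus $m(1)$ times the number of revivals is a martingale. Also, $m(1)=\Theta(h)$.

**Upper bound.** Run the modified policy forever. After a revival, both arms are positive, and the policy must visit $(1,1)$ before the next revival. From $(1,1)$, it is lost within two rounds with probability at least $1/32$. The expected number of revivals is therefore bounded, and $\mathbb E\Phi=O(h)$ at all times.

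If play is never lost, the proof of Theorem 3 shows that some arm's mean tends to $1$. By Fatou's lemma, this event has probability $O(h)$. That probability bounds the limiting welfare.

**Lower bound.** We construct an MIR mechanism. First, pull positive arms until one reaches $2$ or play is lost. Then run stages $n=2,4,8,\dots$ while $hn\le1$. Stage $n$ starts with one arm at $x=n$ and the other at $y\in[-n,n]$. It has two steps.

1. Pull the two arms with weights $0.9$ and $0.1$ until $(x,y)$ leaves the box $(n/2,2n)\times(-2n,2n)$. This is MIR, because $|\mu(y)|\le4\mu(x)$ in the box.
2. Pull only positive arms until some arm is at $2n$ or play is lost.

Given the types, Step 1 is a nondegenerate planar random walk with drift $O(1/n)$. By the invariance principle, it exits through each of $y=2n$ and $y=-2n$ with probability bounded below uniformly in $n$, $h$ and the start.

As $m(y)$ is a martingale, the expectation of $m(y)^+$ rises during Step 1 by at least
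$$\min\{\mathbb E\,m(y_{\rm end})^+,\ \mathbb E\,m(y_{\rm end})^-\}=\Omega(hn).$$
At the start of the stage, $\Phi\le hn$. Each stage therefore multiplies $\mathbb E\Phi$ by at least a fixed constant greater than $1$.

After $\log_2(1/h)-O(1)$ stages, $\mathbb E\Phi=\Omega(h^{1-c})$ for some $c>0$. All steps end almost surely, and $f\ge\Phi/4$. Switching to Greedy proves the bound. ∎

## Appendix C. Proof of Theorem 4

Consider any sequence of signal models with $\varepsilon\to0$. Constants may depend on $K$ and $\theta^\pm$. We may assume that some arm is initially positive.

Let $z^*$ be the log-odds at which the mean is zero. We describe an arm by its log-odds minus $z^*$, denoted $z$. Write $\pi(z)$ for its probability of being good and $\mu(z)$ for its mean.

### C.1 Preliminaries

Expand the identities $\mathbb E_{\rm bad}e^\xi=\mathbb E_{\rm good}e^{-\xi}=1$ and $\mathbb E_{\rm good}\xi^2=\mathbb E_{\rm bad}\xi^2e^\xi$. The remainders are bounded by the two third moments. Under the two types we obtain
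$$\mathbb E\xi=\pm v/2+O(\varepsilon v),\qquad \mathbb E\xi^2=v+O(\varepsilon v).$$
Jensen's inequality gives $v\le\varepsilon^2$. If the first three derivatives of $F$ in $z_a$ are bounded by $B$, Taylor's theorem yields
$$(P_a-I)F=v\big(\mathcal L_aF+O(\varepsilon B)\big),\qquad\mathcal L_a=\tfrac12\partial_a^2+\big(\pi(z_a)-\tfrac12\big)\partial_a.\tag{5}$$

Put $h=\varepsilon$ and $\gamma=\varepsilon^{1/4}$. The *lattice instance* has states in $h\mathbb Z$, signals $\xi=\pm h$, and means $\mu(z)+\gamma'$. We choose $\gamma'$ between $(\theta^+-\theta^-)\gamma$ and twice this number, so that no state has mean zero.

For small $\varepsilon$, the lattice instance satisfies Assumption 1. Let $W$ be its function from Theorem 2. It also satisfies (5), with $v=h^2$.

**Lemma 2.** *For every $L>1$ there is a constant $C_L$ such that, for small $\varepsilon$ and in either instance, an MIR mechanism makes at most $C_L/v$ non-default pulls in expectation before some coordinate reaches $[L,\infty)$.*

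*Proof.* MIR bounds the weight on arms with $z_a<-1$ by a constant times the weight on arms with $z_a\ge-1$. The sum $\sum_a\pi(z_a)^2$ is a submartingale bounded by $K$. By (5), every pull of an arm in $[-1,L]$ raises it by $\Omega_L(v)$ in expectation. ∎

### C.2 A Common Diffusion Limit

**Lemma 3.** *Run Straddle, freeze the process when it is lost, and let each round take time $v$. Suppose the initial configurations converge to a point with no zero coordinate. Then the processes in the two instances converge weakly to the same continuous process.*

*Proof.* **Step 1: Subsequential limits.** Record each arm's path as a function of $v$ times its own number of pulls. By the functional central limit theorem, these paths converge to $Z_1,\dots,Z_K$. Given the types, these are independent Brownian motions with drifts $\pm\frac12$.

The scaled pull counts are asymptotically Lipschitz. Along a subsequence, they converge jointly with the paths to processes $U_a(t)$, and the scaled time of loss converges to some $\zeta\in(0,\infty]$. The configuration converges to $X_a=Z_a\circ U_a$.

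Passing to the limit in (5) shows that the $X_a$ are continuous semimartingales with zero covariations, $\langle X_a\rangle=U_a$, and drift at most $dU_a/2$ in absolute value. In particular, they have the usual *oscillation property*: after a stopping time, $X_a$ goes both above and below its current value as soon as $U_a$ increases.

On $[0,\zeta)$, the following hold.

- **(a)** $\sum_aU_a(t)=t$ and $\max_aX_a(t)\ge0$. If $\zeta<\infty$, then $\max_aX_a(\zeta)\le0$.
- **(b)** $U_a$ is constant while another arm lies strictly between $X_a$ and $0$.
- **(c)** $\sum_a\mu(X_a)\,dU_a=0$ while some arm is strictly negative.
- **(d)** $dU_a\ge dt/2$ while $a$ is the unique minimizer of $|\mu(X_a)|$.

The first two follow from the definition of the policy. For the last two, the mixed portfolio has mean zero, and the arm of smaller absolute mean has weight at least $1/2$. The sampling errors are martingales of variance $O(vt)$, so they vanish in the limit.

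By (d), the times at which exactly one arm is at zero have Lebesgue measure zero, because each $Z_a$ spends zero time there.

**Step 2: Two arms are never at zero together.** Suppose they are, first at a finite time $\beta\le\zeta$, and let $S$ be the set of arms at zero then. For some small rational $r$ and some rational $t_0<\beta$, the following holds throughout $[t_0,\beta]$: the arms of $S$ are within distance $r$ of zero, and all other arms are farther away.

There are countably many choices of $(S,r,t_0)$. Fix one, and consider the process from $t_0$ until this condition fails or time $\beta\wedge\zeta$ is reached. Let $R=\sum_{a\in S}|X_a|^3$ and $w_a=|X_a|^3/R$. By Itô's formula, the drift of $\log R$ is at least
$$\frac3R\sum_{a\in S}|X_a|\Big(1-\frac32w_a-\frac r2\Big)dU_a.\tag{6}$$
At almost every time, no arm is at zero. There are then two cases.

- If $S$ lies on one side, (b) gives $w_a\le1/2$ for every running arm of $S$. So (6) is nonnegative.
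- Otherwise only arms of $S$ run, and the running arms on each side are tied. Their weights $w_+,w_-$ satisfy $w_++w_-\le1$. By (c), the sums of $|X_a|\,dU_a$ on the two sides agree up to a factor $1+O(r)$. Since $2-\frac32(w_++w_-)\ge\frac12$, expression (6) is again nonnegative for small $r$.

Thus $\log R$ is a local submartingale that is bounded above. It cannot tend to $-\infty$, so almost surely no such $\beta$ exists.

It follows that $\zeta$ is the first time at which $\max_aX_a=0$. At that time, one arm is at zero and the others are negative. If play continued, (d) and the oscillation property would make all arms negative, contradicting (a).

**Step 3: Uniqueness.** Couple two subsequential limits $U,U'$ so that they share $Z$. We show that $U=U'$.

Divide $[0,\zeta)$ into alternating intervals. An interval of the first kind starts with no arm at zero and ends when some arm $c$ reaches zero. The next interval lasts until $c$ ceases to be the unique minimizer of $|\mu|$. By Step 2, the endpoints have no finite accumulation point. It therefore suffices to extend agreement at an endpoint $\sigma$ to each time $t$ before the next endpoint of either process.

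Call the sets of arms that are strictly positive and strictly negative at $\sigma$ the two *groups*. They keep their signs during the interval. We claim that $U(t)$ and $U'(t)$ are coordinatewise comparable on each group.

Suppose instead that $a,b$ are in the positive group, with $U_a(t)>U'_a(t)$ and $U_b(t)<U'_b(t)$. Let $m_a(u)$ be the maximum of $Z_a$ on $[U_a(\sigma),u]$, and define $m_b$ likewise. By (b), an arm runs only when it is lowest in its group. Hence
$$m_a(U_a(t))\le m_b(U_b(t))\le m_b(U'_b(t))\le m_a(U'_a(t))\le m_a(U_a(t)).$$
All these values coincide. By the oscillation property, the common value exceeds both starting values. It is therefore attained in the interior of $[U_a(\sigma),U_a(t)]$ and of $[U_b(\sigma),U'_b(t)]$, and so it is a local maximum value of both $Z_a$ and $Z_b$.

This has probability zero, since each local maximum is a maximum over a rational interval, and these maxima have atomless laws and are independent across arms. The negative group is symmetric, and the claim follows.

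Define the *usage* of a group as the sum over its arms of $\int_{U_a(\sigma)}^{U_a(t)}|\mu(Z_a(u))|\,du$. It is strictly increasing in each coordinate.

- On an interval of the first kind, (c) makes the two usages equal, unless the negative group is empty.
- On an interval of the second kind, (b) and (c) show that the usage of the positive group is $\int_{U_c(\sigma)}^{U_c(t)}\mu(Z_c(u))^-\,du$. The usage of the negative group, if it is nonempty, is the same integral of $\mu(Z_c(u))^+$.

In both cases, the full vectors $U(t)$ and $U'(t)$ are comparable. Their coordinates sum to $t$, so they are equal. ∎

### C.3 Completing the Proof

Let $\varphi$ be a smooth probability density supported on $[-1,1]$, and let $\chi(z)=\cosh((z+z^*)/2)$. Define
$$k(z,x)=\frac h\gamma\,\varphi\Big(\frac{z-x}\gamma\Big)\frac{\chi(x)}{\chi(z)},\qquad F(z)=\sum_{x\in(h\mathbb Z)^K}W(x)\prod_ak(z_a,x_a).$$
Uniformly in $z$, the weights sum to $1+o(1)$. The first three derivatives of $F$ in each coordinate are $O(\gamma^{-3})$.

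A lattice pull acts on a function of one real variable by
$$P^hG(z)=\frac{\chi(z+h)G(z+h)+\chi(z-h)G(z-h)}{2\cosh(h/2)\,\chi(z)}.$$
Shifting the summation index shows that this operator commutes with the smoothing.

Every $x$ that contributes to $F(z)$ satisfies $\mu(x_a)+\gamma'\ge\mu(z_a)$ for all $a$. This has two consequences. First, $F\ge f-o(1)$. Second, a portfolio $p$ that is MIR at $z$ in the original instance is MIR at each such $x$ in the lattice instance.

Theorem 2 now gives $\sum_ap(a)(P_a^h-I)F(z)\le0$. Apply (5) to both instances, noting that $\varepsilon\gamma^{-3}=\gamma$. In the original instance,
$$\sum_{a=1}^Kp(a)(P_a-I)F(z)\le O(\gamma)\,v\sum_{a=1}^Kp(a).$$

Stop any MIR mechanism when a coordinate reaches $[L,\infty)$. By Lemma 2, the expectation of $F$ rises by at most $O(\gamma C_L)$ until then. Afterward, $f$ can rise by at most $\theta^+-\mu(L)$. Thus, for some lattice point $x^\varepsilon$ within $\gamma$ of the initial configuration in every coordinate,
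$$\mathrm{OPT}_\infty\le W(x^\varepsilon)+\theta^+-\mu(L)+o(1).$$

Fix a time $t$. Let $p_{\rm lat}$ be the probability that lattice Straddle, started at $x^\varepsilon$, has a coordinate reach $[L,\infty)$ by scaled time $t$. Theorem 2, Lemma 2 and Markov's inequality give
$$W(x^\varepsilon)\le\theta^+(p_{\rm lat}+C_L/t)+o(1).$$

By Lemma 3, Straddle in the original instance has a coordinate exceed $L-1$ by time $t$ with probability at least $p_{\rm lat}-o(1)$. Since $f$ is a nonnegative submartingale,
$$\liminf_TSW_T(\mathrm{SEG})\ge\mu(L-1)\,p_{\rm lat}-o(1).$$
The gap to $\mathrm{OPT}_\infty$ is therefore at most $2(\theta^+-\mu(L-1))+\theta^+C_L/t+o(1)$. Let $\varepsilon\to0$, then $t\to\infty$, and then $L\to\infty$. ∎

## Appendix D. Proof of Theorem 5

**Scripted arms.** Given rationals $y_0,\dots,y_\ell$, let $\tilde r$ be the polynomial that interpolates the values $2^ny_n$ at the points $2^{-n}$. Put
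$$r(u)=u\Big(\tilde r(u)-C_0\prod_{n=0}^\ell(2^{-n}-u)\Big)=\sum_{k\ge1}r_ku^k,\qquad C_0=\|\tilde r\|_1\prod_{n=0}^\ell2^{n+1},$$
where $\|\tilde r\|_1$ is the sum of the absolute coefficients. Then $r(2^{-n})=y_n$ for $n\le\ell$, and $r(2^{-n})\le0$ for $n>\ell$.

For a small $\eta>0$, give the arm type $k$ with probability $\eta|r_k|/(1-2^{-k})$. This type pays $\operatorname{sign}(r_k)$ with probability $1-2^{-k}$ and pays $0$ otherwise. The remaining probability goes to a *null* type, which always pays $0$.

After $n$ zeros, the arm's mean is $\eta\,r(2^{-n})/D_n$, where $D_n$ is the probability of $n$ initial zeros. We call $y_0,\dots,y_\ell$ the arm's *script*, and say that a pull *consumes* an entry.

**The instance.** In 3-Partition we are given positive integers $n_1,\dots,n_{3m}$ with sum $mB$. Deciding whether they split into $m$ groups of sum $B$ is NP-hard even in unary [5].

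Let $N=C(mB)^5$, where $C$ is a large multiple of $10$, and let $d=1/(10m)$. A block $\pm n$ stands for $nN$ entries equal to $\pm1$. Set $K=3m+3$, $\Lambda=9mBN$ and $\delta=2^{-K}/(10\Lambda)$. The arms are as follows.

- *Item $i$* has the blocks $+2n_i,\ -n_i,\ +n_i$.
- The *key* repeats the blocks $-2B,\ +B$ a total of $m$ times. It then has a block $-mB$, followed by a single entry $\delta^{-2}$.
- The *reserve* has the block $+d$.
- The *prize* is a static arm with values $\pm1$ and mean $-\eta/\delta$.

There are at most $\Lambda$ entries equal to $\pm1$. Choose $\eta\le\delta^2$ so that all scripted arms are null with probability at least $1-\delta$. Then $1\le1/D_n\le1+2\delta$. The construction takes polynomial time.

Below we condition on all scripted arms being null. The key is *unlocked* when only its last entry remains.

**If a partition exists.** For each group in turn, pair the first blocks of its items with the key's next negative block. Then pair the key's next positive block with the second blocks of those items. Finally, pair all third blocks with the key's last negative block. The two lists in each pair have equal length.

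Process a pair by mixing the next entries of its lists in a zero-mean portfolio. If the negative list ends first, consume the rest of the positive list alone. If the positive list ends first, use the reserve in its place.

Each mixed portfolio has weights within $\delta$ of $1/2$. The expected total demand on the reserve is therefore $O(m\sqrt\Lambda)$, which is at most $dN/10$ for large $C$. So the key is unlocked with probability at least $0.9$.

Now mix the key with the prize in a zero-mean portfolio. The prize is drawn with probability at least $1-\delta$, and has value $1$ with probability at least $(1-\delta)/2$. If both happen, pull it forever. If the plan fails at any point, use the default. This gives $\mathrm{OPT}_\infty\ge0.45(1-\delta)^3\ge1/4$.

**If no partition exists.** Follow any MIR mechanism until the key is unlocked or the prize is pulled. Let $p_+$ and $p_-$ be the weights on entries $+1$ and $-1$ in a round. MIR requires
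$$(1+2\delta)p_+\ge p_-+p(\text{prize})/\delta.$$
The expected sum of $p_+$ over these rounds is at most $\Lambda$. The prize is therefore pulled before unlocking with probability at most $2\delta\Lambda$.

Let $S$ be the sum of the consumed $\pm1$ entries, divided by $N$. Each such entry has conditional mean at least $-2\delta$. By Azuma's inequality and a union bound, the probability that $S$ ever falls more than $d$ below an earlier value is at most
$$\Lambda^2\exp\!\big(-(dN)^2/(32\Lambda)\big)\le2^{-K}/2.$$

We claim that the key cannot be unlocked without such a fall. Suppose it is. At unlocking, the items contribute at most $2mB$ to $S$, the key contributes $-2mB$, and the reserve contributes at most $d$. Hence $S\in[-d,2d]$ throughout.

Consider the moment at which the key completes its $k$-th positive block. Let $x$ and $y$ be the numbers of consumed entries in the items' first and second blocks, divided by $N$. Let $u$ be the sum of $n_i$ over the items whose first block is complete. Then $y\le u$ and $2u\le x$.

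During each positive block of the key, $S$ rises by at most $3d$, and the only available negative entries are in second blocks. Hence $y\ge kB-3dk$. Also, $S\le2d$ gives $x-y\le kB+2d$. Together,
$$kB-3dk\le y\le u\le x-y\le kB+2d.$$
Since $u$ is an integer, $u=kB$. These sets of items are nested as $k$ grows, so their differences form a partition. This contradiction proves the claim.

A positive reward requires either a non-null scripted arm or a pull of the prize. Thus $\mathrm{OPT}_\infty\le\delta+2\delta\Lambda+2^{-K}/2\le2^{-K}$. ∎

## References

1. G. Bahar, O. Ben-Porat, K. Leyton-Brown, M. Tennenholtz. Fiduciary bandits. *ICML*, 2020.
2. G. Bahar, O. Ben-Porat, K. Leyton-Brown, M. Tennenholtz. Near-linear MIR algorithms for stochastically-ordered priors. arXiv:2502.12766, 2025.
3. J. S. Banks, R. K. Sundaram. A class of bandit problems yielding myopic optimal strategies. *Journal of Applied Probability*, 1992.
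4. P. Bolton, C. Harris. Strategic experimentation. *Econometrica*, 1999.
5. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
6. D. Chakarov, L. Cohen, N. Srebro. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300, 2026.
7. I. Dumitriu, P. Tetali, P. Winkler. On playing golf with two balls. *SIAM Journal on Discrete Mathematics*, 2003.
8. T. Gonzalez, S. Sahni. Flowshop and jobshop schedules: Complexity and approximation. *Operations Research*, 1978.
9. J. M. Harrison, L. M. Wein. Scheduling networks of queues: Heavy traffic analysis of a two-station closed network. *Operations Research*, 1990.
10. K. S. Kaminsky, E. M. Luks, P. I. Nelson. Strategy, nontransitive dominance and the exponential distribution. *Australian Journal of Statistics*, 1984.
11. G. Keller, S. Rady, M. Cripps. Strategic experimentation with exponential bandits. *Econometrica*, 2005.
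12. G. Koole. Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems*, 2007.
13. N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 2000.
14. I. Kremer, Y. Mansour, M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.
15. S. A. Lippman. Applying a new device in the optimization of exponential queuing systems. *Operations Research*, 1975.
16. A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *Annals of Probability*, 1987.
17. Y. Mansour, A. Slivkins, V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 2020.
18. R. Ramalingam, O. Bastani, A. Roth. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465, 2026.
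19. Y. Rinott, M. Scarsini, Y. Yu. A Colonel Blotto gladiator game. *Mathematics of Operations Research*, 2012.
20. Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.
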